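# On the Resource Allocation for Political Campaigns with Noisy Votes: A Unique Pure Equilibrium at Low Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two candidates divide fixed budgets among the regions of a country. Regional vote shares are independent Dirichlet vectors with precision parameter $k$, and each candidate maximizes the probability of winning the national vote. Morales and Thraves proved that the noiseless version of this game has a unique pure equilibrium. They suggested that a pure equilibrium might also always exist with noise. We prove that the noisy game has exactly one equilibrium, which is pure, whenever $kv_{\min}\ge K(L)$. Here $v_{\min}$ is the smallest region's share of the electorate, and $L$ controls the budgets and the ratios of regional parameters to regional sizes. The constant $K(L)$ is not explicit, but it is independent of the number of regions. For one fixed $L$ we construct arbitrarily large instances with no pure equilibrium when $kv_{\min}$ is below a positive constant. The suggestion is therefore true for each instance at all large $k$, and false for some instance at each $k$. We also identify the limit of the equilibrium as $k\to\infty$, and extend the noiseless theorem to any number of candidates.

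## 1. Introduction

### 1.1. Motivation

A campaign must distribute its time among regions before it knows how they will vote. Morales and Thraves (2021) model this decision as a zero-sum game with regional biases and abstention. Their main result, Theorems 1 and 2 of the arXiv version, concerns the Majority System (MS), under which the national vote decides the election. It states that if votes are a deterministic function of effort and two candidates maximize their shares of the votes cast, then a pure equilibrium exists and is unique.

When votes are random and candidates maximize their chance of winning, the same authors prove only that a mixed equilibrium exists. In their experiments the payoffs appear quasi-concave. They therefore suggest that a pure equilibrium might always exist, and search for one by a gradient method. This leaves a question: **do existence and uniqueness of a pure equilibrium survive when the vote is random?**

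The difficulty is that a winning probability is a tail probability of a weighted sum. Effort changes both the mean and the dispersion of each term, and the concavity used in the deterministic proof is not available.

### 1.2. Contributions and Structure of the Paper

1. **Existence and uniqueness with noise.** The stochastic MS game has a unique equilibrium, even among mixed strategies, once $kv_{\min}\ge K(L)$ (Theorem 2). It is pure, and it is the only solution of the first-order conditions. Abstention, unequal budgets and lopsided races are allowed. Every instance has a finite $L$, so every instance is covered for large $k$. We also characterize the limit of the equilibrium (Proposition 1).
2. **A matching lower bound.** For one fixed $L$, pure equilibria can fail to exist for all $k$ up to a constant multiple of $1/v_{\min}$, even with equal budgets and no abstention (Theorem 3). Thus the dependence on $v_{\min}$ in Theorem 2 has the best possible order, and no value of $k$ guarantees a pure equilibrium in all instances.
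3. **Several candidates.** The deterministic theorem holds for any number of candidates and any compact convex strategy sets, with uniqueness among coarse correlated equilibria (Theorem 1). This part is a short application of known ideas.

Section 2 discusses earlier work, Section 3 states the results, and Section 4 concludes. The proofs follow in Appendices A–G.

## 2. Literature Review

Allocation games with shares proportional to effort go back to Friedman (1958). Existence and uniqueness are usually derived from the theory of concave games of Rosen (1965), which is also the route of Morales and Thraves (2021). Goodman (1980) observed that convexity in the opponents' strategies helps to verify Rosen's condition. Even-Dar et al. (2009) used the same structure to study no-regret play. Maljkovic et al. (2025) study uniqueness for many players when part of each prize is lost and payoffs are additive across battlefields. Our Theorem 1 applies the ideas of Goodman and of Even-Dar et al. to the share of votes cast, which is not additive.

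Lake (1979), Snyder (1989) and Duffy and Matros (2015) study the probability of winning a majority of winner-take-all battles. The closest recent work is Kuang et al. (2026). For equally weighted battles with concave odds, they prove existence and uniqueness through log-concavity of the winning probability. They also give a weighted example, with unequal budgets, that has no pure equilibrium. Their battles have two outcomes, as in the limit $k\to0$ of the present model without abstention. We treat divisible regional votes with unequal weights, and our counterexamples cover every $k>0$.

Lindbeck and Weibull (1987) and Strömberg (2008) replace the winning probability by a normal approximation. Patty (2002) shows that maximizing expected plurality and maximizing the probability of victory need not agree, even in large electorates. Our results concern exact equilibria for the exact probability, which may be exponentially close to zero or one.

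The analytic tools are classical. We use the saddle-point method of Daniels (1954) and a finite-dimensional mountain-pass argument in the style of Courant (1950). The function $\Lambda$ of Appendix C is known from large deviations of Dirichlet laws (Ganesh and O'Connell 2000) and from rank-one spherical integrals (Guionnet and Maïda 2005). The new ingredient is a curvature inequality along directions of equal marginal return.

## 3. Majority System

There are $n$ regions. Region $i$ holds a fraction $v_i>0$ of the electorate, so $\sum_i v_i=1$, and has an abstention parameter $\gamma_i\ge0$. Write $v_{\min}=\min_i v_i$.

### 3.1. Deterministic Game

Each of $m\ge2$ candidates chooses an effort vector $x^j$ in a nonempty compact convex set $X_j\subset\mathbb R^n_+$. Candidate $j$ has biases $\alpha^j_i>0$. Her regional shares and her payoff are
$$
s_i^j=\frac{x_i^j+\alpha_i^j}{\gamma_i+\sum_l(x_i^l+\alpha_i^l)},\qquad
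Q^j=\frac{\sum_i v_is_i^j}{\sum_l\sum_i v_is_i^l}.
$$
The game of Morales and Thraves is the case in which $m=2$ and both strategy sets are the unit simplex. A *coarse correlated equilibrium* is a distribution over profiles under which no candidate gains in expectation by switching to a fixed strategy. Every pure or mixed equilibrium is one.

**Theorem 1.** *The deterministic game has a pure equilibrium, and the point mass at this profile is its only coarse correlated equilibrium.*

*Proof.* See Appendix A. ∎

### 3.2. Stochastic Game

From now on there are two candidates, $A$ and $B$, with budgets $D_A,D_B>0$ and biases $\alpha_i,\beta_i>0$. Their strategy sets are
$$
X=\Big\{x\in\mathbb R^n_+:\sum_i x_i=D_A\Big\},\qquad Y=\Big\{y\in\mathbb R^n_+:\sum_i y_i=D_B\Big\}.
$$
Given $k>0$, the fractions voting for $A$, voting for $B$ and abstaining are independent across regions, with
$$
(S_i^A,S_i^B,S_i^C)\sim\mathrm{Dir}\big(k(x_i+\alpha_i),\,k(y_i+\beta_i),\,k\gamma_i\big).
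$$
If $\gamma_i=0$, then $S_i^C=0$. Put $M_i=S_i^A-S_i^B$ and $M=\sum_i v_iM_i$. Candidate $A$ maximizes, and candidate $B$ minimizes,
$$
P(x,y)=\mathbb P(M>0).
$$
Ties have probability zero, and $P$ is smooth on a neighborhood of $X\times Y$. An *instance* consists of all the data except $k$. Morales and Thraves take $D_A=D_B=1$.

**Definition 1.** For $L\ge1$, an instance is *$L$-balanced* if $D_A,D_B\le L$ and, for every $i$,
$$
v_i/L\le\alpha_i,\beta_i\le Lv_i,\qquad \gamma_i\le Lv_i .
$$

Every instance is $L$-balanced for some $L$. The definition restricts neither the number of regions nor their relative sizes.

**Definition 2.** A point $y\in Y$ is *stationary* for a smooth function $F$ if $y_i>0$ only when $\partial_iF(y)=\min_j\partial_jF(y)$. A *stationary reply* of $B$ to $x$ is a stationary point of $P(x,\cdot)$. A stationary reply of $A$ to $y$ is a stationary point of $1-P(\cdot,y)$ on $X$.

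The following is the main result.

**Theorem 2.** *For every $L\ge1$ there is $K(L)<\infty$ such that, in every $L$-balanced instance with $kv_{\min}\ge K(L)$:*

*(i) the stochastic game has exactly one equilibrium in mixed strategies, and it is pure;*

*(ii) this equilibrium is the only pair of mutual stationary replies.*

*Proof.* See Appendix E. ∎

By part (ii), a point that satisfies both candidates' first-order conditions in this range is the equilibrium, with no further test of deviations.

The proof rests on three lemmas. The first two assume an $L$-balanced instance with $kv_{\min}$ above a constant that depends only on $L$. We state them for $B$; they hold for $A$ by symmetry. The first bounds effort per voter.

**Lemma 1.** *There is $R\ge L$, depending only on $L$, such that every stationary reply $y$ to any $x\in X$ satisfies $y_i\le Rv_i$ for all $i$.*

*Proof.* See Appendix B. ∎

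The second replaces concavity. It concerns only transfers among regions whose marginal returns are equal.

**Lemma 2.** *Let $(x,y)\in X\times Y$ satisfy $x_i,y_i\le Rv_i$ for all $i$. Let $z\ne0$ satisfy $\sum_i z_i=0$, and suppose that $\partial P/\partial y_i$ has the same value for all $i$ with $z_i\neq0$. Then $z^\top\nabla^2_{yy}P(x,y)\,z>0$.*

*Proof.* See Appendices C and D. ∎

The third passes from local to global optimality.

**Lemma 3.** *Let $F$ be twice continuously differentiable near $Y$. If every stationary point of $F$ is a strict local minimum on $Y$, then $F$ has exactly one stationary point.*

*Proof.* See Appendix E. ∎

#### 3.2.1. The Low-Noise Limit

Define the per-voter parameters
$$
p_i=(a_i,b_i,c_i)=\frac{(x_i+\alpha_i,\;y_i+\beta_i,\;\gamma_i)}{v_i},\qquad \sigma_i=a_i+b_i+c_i. \tag{1}
$$
For $p=(a,b,c)$ with $a,b>0$ and $c\ge0$, and for $\theta\in\mathbb R$, let $\rho_*>|\theta|$ be the unique solution of the first equation below, and define $\mu$ by the second:
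$$
\frac a{\rho_*-\theta}+\frac b{\rho_*+\theta}+\frac c{\rho_*}=1,\qquad
\mu(\theta;p)=\frac a{\rho_*-\theta}-\frac b{\rho_*+\theta}. \tag{2}
$$
Thus $\mu(0;p_i)$ is the expected margin in region $i$, and $\theta$ tilts this margin toward one candidate.

**Proposition 1.** *Fix an instance. Exactly one pair $(x,y)\in X\times Y$ admits a $\theta$ such that the numbers $\mu_i=\mu(\theta;p_i)$ satisfy*
$$
\sum_i v_i\mu_i=0,\qquad
x_i>0\Rightarrow i\in\arg\max_j\frac{1-\mu_j}{\sigma_j},\qquad
y_i>0\Rightarrow i\in\arg\max_j\frac{1+\mu_j}{\sigma_j}. \tag{3}
$$
*The equilibrium of the stochastic game converges to this pair as $k\to\infty$.*

*Proof.* See Appendix F. ∎

In the limit, candidates evaluate each region at a margin tilted so that the national vote is tied. If the deterministic equilibrium is itself a tie, it is a saddle point of $\sum_i v_i\mu(0;p_i)$. It then solves (3) with $\theta=0$, and so it is the limit.

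#### 3.2.2. Instances without a Pure Equilibrium

**Theorem 3.** *There are absolute constants $L_0$, $n_0$ and $\kappa_0>0$ with the following property. For every $n\ge n_0$ there is an $L_0$-balanced instance with $n$ regions, unit budgets, no abstention and $v_{\min}=\frac{3}{4(n-1)}$, whose stochastic game has no pure equilibrium whenever $0<kv_{\min}\le\kappa_0$. In particular, for every $k>0$ some instance with unit budgets has no pure equilibrium.*

*Proof.* See Appendix G. ∎

By Theorem 2, the same instances have a unique pure equilibrium when $kv_{\min}\ge K(L_0)$. They consist of one large region and many small ones whose total vote is nearly deterministic. If $B$ campaigns in the large region, $A$ almost guarantees victory by campaigning only in the small ones. If $B$ stays out, $A$ does better in the large region, which in turn draws $B$ in.

## 4. Conclusions

Existence and uniqueness under MS extend from deterministic to random votes when every region has enough precision. In the worst case over $L$-balanced instances, for any fixed $L\ge L_0$, the value of $k$ required is of order $1/v_{\min}$.

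We have not computed $K(L)$, so Theorem 2 does not certify a specific numerical case such as the experiment of Morales and Thraves with $k=10$. We do not know whether $K$ can be chosen independently of $L$. Our results make no claim about the Electoral College.

## Appendix A. Proof of Theorem 1

Put $z^j=\sum_{l\ne j}x^l$ and $t_i=\gamma_i+\sum_l(x_i^l+\alpha_i^l)$. The payoff $Q^j$ depends only on $(x^j,z^j)$, and
$$
Q^j=\frac{\sum_i v_i(x_i^j+\alpha_i^j)/t_i}{\sum_i v_i(1-\gamma_i/t_i)}.
$$
Fix $x^j$. The $i$th term of the numerator is strictly log-convex in $z_i^j$. By Hölder's inequality, the numerator is strictly log-convex in $z^j$. The denominator is positive and concave, so its reciprocal is log-convex. Hence $Q^j$ is strictly convex in $z^j$. The same argument applied to $1-Q^j$ shows that $Q^j$ is strictly concave in $x^j$.

A game with compact convex strategy sets and continuous payoffs, each concave in the player's own strategy, has a pure equilibrium (Rosen 1965, Theorem 1). Let $\bar x$ be one, and set
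$$
H(x)=\sum_j Q^j\big(\bar x^j,z^j(x)\big).
$$
The linear map $x\mapsto(z^j)_j$ is injective for $m\ge2$, so $H$ is strictly convex. Since $\sum_jQ^j\equiv1$, we have $H(\bar x)=1$ and
$$
\nabla_{x^l}H(\bar x)=\sum_{j\ne l}\nabla_{x^l}Q^j(\bar x)=-\nabla_{x^l}Q^l(\bar x).
$$
The first-order conditions at the equilibrium therefore show that $\bar x$ is the unique minimizer of $H$ on $\prod_jX_j$.

In a coarse correlated equilibrium, candidate $j$ does not gain by switching to $\bar x^j$. Summing over $j$ gives $\mathbb E\,H(x)\le1$. Hence $x=\bar x$ almost surely. ∎

## Appendix B. Proof of Lemma 1

In Appendices B–F we use (1) and write $k_i=kv_i$ and $\kappa=kv_{\min}$. Region $i$ then has law $\mathrm{Dir}(k_ip_i)$. Constants denoted by $C$, and those implicit in $O(\cdot)$, depend only on $L$ and may change between occurrences. We assume that $\kappa$ exceeds a sufficiently large such constant.

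Since $\sum_i v_i\sigma_i\le5L$, the regions outside $J=\{j:\sigma_j\le40L\}$ have total weight at most $1/8$. Suppose $|M|\le1/2$ and fix a sign. Then $\sum_jv_j(1\pm M_j)\ge1/2$, and each $1\pm M_j$ lies in $[0,2]$. Regions outside $J$ contribute at most $1/4$ to this sum. Regions with $1\pm M_j<1/8$ contribute at most $1/8$. Hence
$$
\sum_{j\in J}v_j\,\mathbf 1\{1\pm M_j\ge\tfrac18\}\ge\tfrac1{16}\qquad\text{whenever }|M|\le\tfrac12. \tag{4}
$$

**Step 1: the density of $M$ near zero.** Write $1-M_j=TU$, where $T=S_j^B+S_j^C$ and $U=1+S_j^B/T\in[1,2]$. These variables are independent, and $T\sim\mathrm{Beta}(k_j(b_j+c_j),k_ja_j)$. So $1-M_j$ has a density of the form
$$
q_j(z)=\text{const}\cdot z^{k_j(b_j+c_j)-1}\,\mathbb E\big[U^{-k_j(b_j+c_j)}(1-z/U)_+^{k_ja_j-1}\big],\qquad z>0.
$$
For $\kappa>L$ this density is continuous on $\mathbb R$ and positive on $(0,2)$, and the expectation is nonincreasing in $z$. Thus for $j\in J$, $z\ge1/8$ and $0\le\varepsilon\le1/k_j$,
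$$
q_j(z-\varepsilon)\ge(1-8/k_j)^{40Lk_j}q_j(z)\ge q_j(z)/C .
$$

Let $f$ be the density of $M$. It is continuous, and $f(0)>0$. Let $f_j$ be the density of the measure $\mathbb P(M\in\cdot\,,\ 1-M_j\ge1/8)$. Conditioning on the other regions gives $f(s+\varepsilon)\ge f_j(s)/C$ for $j\in J$ and $0\le\varepsilon\le1/k$.

Multiply by $v_j$, sum over $J$, and apply (4). This gives $f(s+\varepsilon)\ge f(s)/C$ for almost every $|s|\le1/2$, and by continuity for all such $s$. Exchanging the candidates gives the same bound for $f(s-\varepsilon)$. Iterating the latter, we obtain a constant $C_1$ such that
$$
f(s)\ge f(0)/C_1\quad(0\le s\le1/k),\qquad f(s)\le C_1e^{C_1ks}f(0)\quad(0\le s\le1/4). \tag{5}
$$

**Step 2: marginal returns.** Use the representation of a Dirichlet vector by normalized gamma variables. Raising $y_i$ by $\varepsilon$ multiplies $1+M_i$ by $1-W$, where $W\sim\mathrm{Beta}(k\varepsilon,k_i\sigma_i)$ is independent of all the original shares. The resulting decrease in $P$ is $\mathbb P(0<M\le Wv_i(1+M_i))$. Since $1/\mathrm B(k\varepsilon,k_i\sigma_i)\sim k\varepsilon$ as $\varepsilon\downarrow0$, monotone convergence gives
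$$
-\frac{\partial P}{\partial y_i}=k\int_0^1\mathbb P\big(0<M\le\xi v_i(1+M_i)\big)\frac{(1-\xi)^{k_i\sigma_i-1}}{\xi}\,d\xi. \tag{6}
$$

For $j\in J$, restrict the integral to $\xi\in[1/k_j,2/k_j]$. There the event in (6) contains $\{0<M\le1/(8k),\ 1+M_j\ge1/8\}$, and the integral of the kernel is at least $1/C$. By (4) and (5),
$$
\max_j\Big(-\frac{\partial P}{\partial y_j}\Big)\ge\sum_{j\in J}v_j\Big(-\frac{\partial P}{\partial y_j}\Big)\ge\frac kC\,\mathbb P\Big(0<M\le\frac1{8k}\Big)\ge\frac{f(0)}{C_2}
$$
for a constant $C_2$.

Now suppose $\sigma_i>\max(40L,8C_1)$. Then $v_i\le1/8$, so (5) bounds the probability in (6) by $2C_1v_i\xi e^{2C_1k_i\xi}f(0)$. Also $(1-\xi)^{k_i\sigma_i-1}\le e^{-k_i\sigma_i\xi/2}$. Therefore
$$
-\frac{\partial P}{\partial y_i}\le2C_1k_if(0)\int_0^\infty e^{-k_i\sigma_i\xi/4}\,d\xi=\frac{8C_1f(0)}{\sigma_i}.
$$

Take $R=\max(40L,8C_1,8C_1C_2)$. A region with $\sigma_i>R$ does not have the largest marginal return, so a stationary reply has $y_i=0$ there. In every other region, $y_i\le v_i\sigma_i\le Rv_i$. ∎

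## Appendix C. Estimates for a Single Region

Let $p=(a,b,c)$ with $a,b>0$ and $c\ge0$, and put $\sigma=a+b+c$. For $\rho>|\theta|$ define
$$
\varphi(\rho,\theta)=\rho-a\log(\rho-\theta)-b\log(\rho+\theta)-c\log\rho .
$$
Its Hessian in $(\rho,\theta)$ is positive definite, and its minimizer in $\rho$ is the number $\rho_*$ of (2). Set
$$
\Lambda(\theta;p)=\varphi(\rho_*,\theta)+\sigma\log\sigma-\sigma .
$$
This function is analytic, with $\Lambda(0;p)=0$, $\Lambda_\theta=\mu$ and $w:=\Lambda_{\theta\theta}>0$. Subscripts $\theta$, $b$ and $\rho$ denote partial derivatives.

Multiply the three fractions in the first equation of (2) by their denominators and add them. This gives $\sigma=\rho_*-\theta\mu$. Define the positive quantities
$$
r=\frac{1+\mu}{\sigma},\qquad \lambda=\frac1{1+\theta r}=\frac{\sigma}{\rho_*+\theta},\qquad G(\theta,r)=\int_0^r\frac{ds}{1+\theta s}.
$$
Quotients by $\theta$ are extended continuously to $\theta=0$ throughout.

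**Lemma 4.** *For all real $\theta$,*
$$
\frac{\Lambda_b}{\theta}=-G(\theta,r),\qquad
\frac{\Lambda_{bb}}{\theta}\ge\frac{\lambda r}{\sigma}+\max(\theta,0)\,\frac{\lambda^2w}{\sigma^2}.
$$

*Proof.* By the envelope theorem, $\Lambda_b=\log\sigma-\log(\rho_*+\theta)=-\log(1+\theta r)$. This is the first claim. Differentiating in $\theta$ gives $\mu_b=-\lambda(r+\theta w/\sigma)$. Differentiating in $b$ instead, and using $r_b=(\mu_b-r)/\sigma$, gives
$$
\frac{\Lambda_{bb}}\theta=\frac{\lambda(r-\mu_b)}\sigma=\frac{\lambda(1+\lambda)r}\sigma+\theta\,\frac{\lambda^2w}{\sigma^2}.
$$
The last expression settles the case $\theta\ge0$. For $\theta<0$ use the middle expression and the inequality $\mu_b\le0$. The latter holds because $\rho_*$ increases with $b$ and $1+\mu=2a/(\rho_*-\theta)+c/\rho_*$. ∎

Let $\mathcal P=[1/(2L),\,2(R+L)]^2\times[0,L]$. By (2), $\mu\to\pm1$ as $\theta\to\pm\infty$, uniformly on $\mathcal P$. Fix $\Theta>0$ such that $\mu(\Theta;p)\ge1/2$ and $\mu(-\Theta;p)\le-1/2$ on $\mathcal P$. On the compact set $[-\Theta,\Theta]\times\mathcal P$, the quantities $\rho_*\pm\theta$, $\sigma$, $r$, $\lambda$ and $w$ lie between $1/C$ and $C$.

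For $u>0$ and $S\sim\mathrm{Dir}(up)$, write
$$
Z_u(\theta;p)=\mathbb E\,e^{u\theta(S^A-S^B)},\qquad \ell_u=u^{-1}\log Z_u .
$$

**Lemma 5.** *There is $\delta_0>0$, depending only on $L$, such that the following hold uniformly for $(\theta,p)\in[-\Theta,\Theta]\times\mathcal P$.*

*(i) For $u\ge C$, the functions $\ell_u$ and $\Lambda$ extend holomorphically in $(\theta,a,b)$ to the polydisc of radius $\delta_0$ about the given point. There $\Lambda=O(1)$ and $\ell_u-\Lambda=O(1/u)$.*

*(ii) For each $\delta>0$ and all $u$ above a constant depending on $L$ and $\delta$,*
$$
|\partial_b^jZ_u(\theta+\mathrm it;p)|\le Z_u(\theta;p)\,(1+t^2)^{-u/C}\qquad(|t|\ge\delta,\ j=0,1,2).
$$

*Proof.* Convolve the functions $z^{ua-1}e^{\theta z}/\Gamma(ua)$, $z^{ub-1}e^{-\theta z}/\Gamma(ub)$ and $z^{uc-1}/\Gamma(uc)$ on $(0,\infty)$, omitting the last if $c=0$. The value of the convolution at $z=u$ is $u^{u\sigma-1}Z_u/\Gamma(u\sigma)$. Its Laplace transform is $(\rho-\theta)^{-ua}(\rho+\theta)^{-ub}\rho^{-uc}$. Inversion gives, also for complex $\theta$,
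$$
Z_u(\theta;p)=\frac{\Gamma(u\sigma)\,u^{1-u\sigma}}{2\pi\mathrm i}\int e^{u\varphi(\rho,\theta)}\,d\rho. \tag{7}
$$
The integral runs upward along any vertical line with $\operatorname{Re}\rho>|\operatorname{Re}\theta|$, and it converges absolutely for large $u$. The right side also defines the holomorphic extension in $a$ and $b$.

(i) By the implicit function theorem and compactness, $\rho_*$ extends holomorphically to polydiscs of a fixed radius. On them $\operatorname{Re}\rho_*-|\operatorname{Re}\theta|\ge1/C$ and $\operatorname{Re}\varphi_{\rho\rho}\ge1/C$, where $\varphi_{\rho\rho}$ is evaluated at $(\rho_*,\theta)$. Take the line in (7) through $\rho_*$. For real $s$ put $\chi(s)=\varphi(\rho_*+\mathrm is,\theta)-\varphi(\rho_*,\theta)$. Then
$$
\chi(s)=-\tfrac12\varphi_{\rho\rho}s^2+O(|s|^3),\qquad \operatorname{Re}\chi(s)\le-C^{-1}\log(1+s^2).
$$
At real parameters the inequality is immediate from the definition of $\varphi$. It persists for sufficiently small $\delta_0$, for the following reasons. Near $s=0$ it follows from the Taylor expansion. For large $|s|$ it follows from $\operatorname{Re}\chi(s)=-\operatorname{Re}\sigma\,\log|s|+O(1)$. On the remaining compact range it follows by continuity.

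These two estimates give, by Laplace's method,
$$
\int e^{u\chi(s)}ds=\sqrt{\frac{2\pi}{u\varphi_{\rho\rho}}}\,\big(1+O(u^{-1/2})\big).
$$
With Stirling's formula, (7) becomes
$$
Z_u\,e^{-u\Lambda}=(\sigma\varphi_{\rho\rho})^{-1/2}\big(1+O(u^{-1/2})\big).
$$
The right side has a bounded holomorphic logarithm that is real at real points. This proves (i).

(ii) For real $\theta$, apply (7) at $\theta+\mathrm it$ along the line $\operatorname{Re}\rho=\rho_*(\theta;p)$. We have
$$
\frac{|e^{u\varphi(\rho_*+\mathrm is,\,\theta+\mathrm it)}|}{e^{u\varphi(\rho_*,\theta)}}
\le\Big[\Big(1+\tfrac{(s-t)^2}C\Big)\Big(1+\tfrac{(s+t)^2}C\Big)\Big]^{-u/(4L)}\le(1+s^2+t^2)^{-u/C}.
$$
By the proof of (i), $\Gamma(u\sigma)u^{1-u\sigma}e^{u\varphi(\rho_*,\theta)}=O(\sqrt u)\,Z_u(\theta;p)$. Differentiate (7) at most twice in $b$, keeping the line fixed. This multiplies the integrand, prefactor included, by $O(u^2(1+s^2+t^2))$. Integrating in $s$ gives the bound
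$$
Cu^{5/2}\,Z_u(\theta;p)\,(1+t^2)^{2-u/C}.
$$
For $|t|\ge\delta$ and large $u$, half of the decaying power absorbs the factor $Cu^{5/2}(1+t^2)^2$. ∎

By Cauchy's estimates, the bounds in (i) also hold for derivatives of any fixed order, within distance $\delta_0/2$ of $[-\Theta,\Theta]$. Both $\ell_u$ and $\Lambda$ vanish identically at $\theta=0$. The same bounds therefore hold for their $b$-derivatives divided by $\theta$, and for the $\theta$-derivatives of these quotients.

## Appendix D. Proof of Lemma 2

All the $p_i$ lie in $\mathcal P$. Put $d_i=z_i/v_i$ and rescale $z$ so that $\sum_iv_id_i^2=1$. Then
$$
\sum_i v_id_i=0,\qquad\sum_iv_i|d_i|\le1 .
$$
Replacing $y$ by $y+\varepsilon z$ replaces $b_i$ by $b_i+\varepsilon d_i$. Dots denote derivatives in $\varepsilon$ at zero. The hypothesis gives $\dot P=0$, and we must show that $\ddot P>0$.

Write $\ell^{(i)}=\ell_{k_i}(\,\cdot\,;p_i)$ and $\Phi=\sum_iv_i\ell^{(i)}$. The function
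$$
Z(\theta):=\mathbb E\,e^{\theta kM}=\prod_iZ_{k_i}(\theta;p_i)
$$
equals $e^{k\Phi(\theta)}$ near $[-\Theta,\Theta]$. By Lemma 5(i), there is $\theta_0\in(-\Theta,\Theta)$ with $\Phi'(\theta_0)=0$, and $\tau:=\Phi''(\theta_0)$ lies between $1/C$ and $C$. Define
$$
g_i=\frac{\partial_b\ell^{(i)}}\theta,\qquad g=\sum_iv_id_ig_i,\qquad h=\sum_iv_id_i^2\,\frac{\partial_b^2\ell^{(i)}}\theta .
$$
These functions and their first two $\theta$-derivatives are $O(1)$ within distance $\delta_0/2$ of $\theta_0$.

**Step 1: inversion.** For $\theta\in(0,\Theta]$, Fourier inversion gives
$$
P=\frac1{2\pi}\int_{\mathbb R}\frac{Z(\theta+\mathrm it)}{\theta+\mathrm it}\,dt .
$$
Lemma 5(ii) allows two differentiations in $y$ under the integral. Since $Z(0)=1$ for all $y$, the differentiated integrands have no pole at the origin. We may therefore move their line of integration to $\operatorname{Re}\theta=\theta_0$, whether $\theta_0$ is positive, negative or zero.

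By Taylor's theorem, we can fix $\delta\in(0,\delta_0/2)$, depending only on $L$, such that
$$
\Big|\frac{Z(\theta_0+\mathrm it)}{Z(\theta_0)}-e^{-k\tau t^2/2}\Big|\le Ck|t|^3e^{-k\tau t^2/4}\qquad(|t|\le\delta). \tag{8}
$$
For a function $F$ of $t$, or equivalently of $\theta=\theta_0+\mathrm it$, set
$$
\omega=\frac k{2\pi}\int_{-\delta}^\delta Z(\theta_0+\mathrm it)\,dt,\qquad
\langle F\rangle=\frac k{2\pi\omega}\int_{-\delta}^\delta F\,Z(\theta_0+\mathrm it)\,dt .
$$
The number $\omega$ is real by conjugate symmetry. By (8), it is positive and of exact order $\sqrt k\,Z(\theta_0)$. Comparison with Gaussian moments in (8) also gives
$$
\langle t\rangle=O(k^{-1}),\qquad\langle t^2\rangle=\frac1{k\tau}+O(k^{-3/2}),\qquad\langle O(|t|^j)\rangle=O(k^{-j/2})\quad(0\le j\le3). \tag{9}
$$

Now consider $|t|\ge\delta$. We have $\sum_i|d_i|\le1/v_{\min}\le k$ and $\sum_ik_i=k$. By Lemma 5(ii) and the product rule, each of $\partial Z/\partial y_i$, $\dot Z$ and $\ddot Z$ has modulus at most $k^2Z(\theta_0)(1+t^2)^{-k/C}$. This range therefore contributes $O(\omega/k)$ to each integral.

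On $|t|\le\delta$ we have $\partial Z/\partial y_i=k\theta g_iZ$, $\dot Z=k\theta gZ$ and $\ddot Z=k\theta(h+k\theta g^2)Z$. Hence
$$
\frac1\omega\frac{\partial P}{\partial y_i}=\langle g_i\rangle+O(k^{-1}),\qquad
\frac{\dot P}\omega=\langle g\rangle+O(k^{-1}),\qquad
\frac{\ddot P}\omega=\langle h+k\theta g^2\rangle+O(k^{-1}).
$$

**Step 2: expansion.** By (9) and Taylor's theorem,
$$
\frac1\omega\frac{\partial P}{\partial y_i}=g_i(\theta_0)+O(k^{-1}). \tag{10}
$$
In the same way, $\dot P=0$ gives $g(\theta_0)=O(k^{-1})$. Thus $g(\theta_0+\mathrm it)=\mathrm it\,g'(\theta_0)+O(k^{-1}+t^2)$, and
$$
\theta g^2=-\theta_0\,g'(\theta_0)^2\,t^2+O\big(|t|^3+|t|/k+k^{-2}\big).
$$
Applying (9) again,
$$
\frac{\ddot P}\omega=h(\theta_0)-\frac{\theta_0\,g'(\theta_0)^2}\tau+O(k^{-1/2}). \tag{11}
$$

**Step 3: the sign.** Let $r_i,\lambda_i,w_i$ be the quantities of Appendix C at $(\theta_0;p_i)$. Lemmas 4 and 5(i), together with $r_\theta=w/\sigma$, give
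$$
g_i(\theta_0)=-G(\theta_0,r_i)+O(\kappa^{-1}),\qquad
g_i'(\theta_0)=-G_\theta(\theta_0,r_i)-\frac{\lambda_iw_i}{\sigma_i}+O(\kappa^{-1}). \tag{12}
$$
Here $G_\theta$ is the partial derivative with $r$ held fixed.

By the hypothesis, (10) and (12), the numbers $G(\theta_0,r_i)$ agree up to $O(\kappa^{-1})$ on the support of $d$. Between $r_i$ and $r_j$, the derivative $\partial G/\partial r$ lies between $\lambda_i$ and $\lambda_j$. So the $r_i$ agree up to $O(\kappa^{-1})$ on this support, and hence so do the $G_\theta(\theta_0,r_i)$. Since $\sum_iv_id_i=0$, their common value cancels:
$$
g'(\theta_0)=-\sum_iv_id_i\frac{\lambda_iw_i}{\sigma_i}+O(\kappa^{-1}).
$$
As $\tau=\sum_iv_iw_i+O(\kappa^{-1})$, the Cauchy–Schwarz inequality gives
$$
\frac{g'(\theta_0)^2}\tau\le\sum_iv_id_i^2\frac{\lambda_i^2w_i}{\sigma_i^2}+O(\kappa^{-1}).
$$
On the other hand, Lemmas 4 and 5(i) give
$$
h(\theta_0)\ge\sum_iv_id_i^2\Big(\frac{\lambda_ir_i}{\sigma_i}+\max(\theta_0,0)\frac{\lambda_i^2w_i}{\sigma_i^2}\Big)-O(\kappa^{-1}).
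$$
For either sign of $\theta_0$, it follows that
$$
h(\theta_0)-\frac{\theta_0\,g'(\theta_0)^2}\tau\ge\sum_iv_id_i^2\frac{\lambda_ir_i}{\sigma_i}-O(\kappa^{-1}). \tag{13}
$$
The sum is at least $1/C$. Since $k\ge\kappa$, (11) gives $\ddot P/\omega\ge1/C-O(\kappa^{-1/2})$. This is positive for large $\kappa$. ∎

## Appendix E. Proofs of Lemma 3 and Theorem 2

**Proof of Lemma 3.** A global minimum is stationary, so at least one stationary point exists.

Let $\Psi(y)$ be the Euclidean projection of $y-\eta\nabla F(y)$ onto $Y$, where $1/\eta$ exceeds the Lipschitz constant of $\nabla F$ on $Y$. The map $\Psi$ is continuous, and its fixed points are exactly the stationary points. It satisfies the usual descent inequality
$$
F(\Psi(y))\le F(y)-\|\Psi(y)-y\|^2/(2\eta).
$$

Suppose that $y^1\ne y^2$ are stationary. Let $e_*$ be the infimum of the levels $e$ at which both points lie in one connected component of $\{y\in Y:F(y)\le e\}$. For $e>e_*$, these components form a nested family of compact connected sets. Their intersection $E$ is therefore compact and connected. It contains $y^1$ and $y^2$, and $F\le e_*$ on it.

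No point of $E$ is isolated in $E$. Hence a point $y\in E$ with $F(y)=e_*$ is not a strict local minimum, and so it is not stationary. It follows that $F(\Psi(y))<e_*$ for every $y\in E$. Then $\Psi(E)$ is a compact connected set containing $y^1$ and $y^2$ on which the maximum of $F$ is below $e_*$. This contradicts the definition of $e_*$. ∎

**Proof of Theorem 2.** Choose $K(L)$ so that Lemmas 1 and 2 apply. Let $\bar X\subset X$ and $\bar Y\subset Y$ be the strategies that put at most $Rv_i$ in each region $i$. These sets are compact and convex, and they contain $D_Av$ and $D_Bv$ respectively.

Fix $x\in\bar X$ and let $y\in Y$ be a stationary reply. By Lemma 1, $y\in\bar Y$. A feasible direction at $y$ with zero directional derivative is supported on the regions where $\partial P/\partial y_i$ is minimal. By Lemma 2, the Hessian is positive on every nonzero direction of this kind. The second-order sufficient condition shows that $y$ is a strict local minimum on $Y$.

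By Lemma 3, there is exactly one stationary reply to $x$. It is therefore the unique best response in the full set $Y$. Being a unique minimizer over a compact set, it depends continuously on $x$. The same statements hold with the candidates exchanged.

Brouwer's theorem on $\bar X\times\bar Y$ now gives a pair $(x^*,y^*)$ in which each strategy is the unique best response to the other. Let $(\pi_A,\pi_B)$ be any mixed equilibrium. Equilibria of a zero-sum game are interchangeable, so $(\pi_A,y^*)$ and $(x^*,\pi_B)$ are equilibria. Hence $\pi_A$ and $\pi_B$ are the point masses at $x^*$ and $y^*$. This proves (i).

By Lemma 1, any pair of mutual stationary replies lies in $\bar X\times\bar Y$. There, stationary replies are best responses, so the pair is an equilibrium. This proves (ii). ∎

## Appendix F. Proof of Proposition 1

Choose $L$ so that the instance is $L$-balanced. Put $\Phi_\infty(\theta)=\sum_iv_i\Lambda(\theta;p_i)$. Let $\hat\theta(x,y)$ be the unique zero of $\Phi_\infty'=\sum_iv_i\mu_i$. It is a smooth function of $(x,y)$.

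Take a sequence $k\to\infty$ along which the equilibria converge to some $(x,y)$. By Lemma 5(i), $\theta_0\to\hat\theta(x,y)$. Formulas (10) and (12) do not use the direction $z$, and $G$ is strictly increasing in $r$. If $y_i>0$, region $i$ eventually receives positive effort along the sequence, so in the limit $r_i=\max_jr_j$. The symmetric statement holds for $A$. Thus every accumulation point solves (3). By compactness, it remains to show that (3) has at most one solution $(x,y)$.

Since $\Phi_\infty(0)=0$, Taylor's formula at $\hat\theta$ gives
$$
-\Phi_\infty(\hat\theta)=\hat\theta^2N,\qquad N=\int_0^1s\,\Phi_\infty''(s\hat\theta)\,ds>0 .
$$
Define the smooth payoff $U=-\hat\theta\sqrt N$, which changes sign when the candidates are exchanged. Differentiating $U^2=-\Phi_\infty(\hat\theta)$ and using Lemma 4 gives
$$
\frac{\partial U}{\partial y_i}=-\frac{G(\hat\theta,r_i)}{2\sqrt N}.
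$$
This holds first where $\hat\theta\ne0$. Such points are dense in a neighborhood of $X\times Y$, so it holds everywhere by continuity. Therefore the solutions of (3) are exactly the pairs of mutual stationary replies in the zero-sum game with payoff $U$.

Let $z\ne0$ have zero sum and be supported on regions with equal $r_i$. Define $d,g,h,\tau$ as in Appendix D, with $\Lambda(\,\cdot\,;p_i)$ in place of $\ell^{(i)}$ and $\hat\theta$ in place of $\theta_0$. Then $g(\hat\theta)=0$, and the derivative of $\hat\theta$ along $z$ is $-\hat\theta g'(\hat\theta)/\tau$. Differentiating $\dot U=g(\hat\theta)/(2\sqrt N)$ yields
$$
\ddot U=\frac{h(\hat\theta)-\hat\theta\,g'(\hat\theta)^2/\tau}{2\sqrt N}.
$$
The argument for (13) now has no error terms, and Lemma 4 holds for all parameter values. Hence $\ddot U>0$.

By Lemma 3, every stationary reply in this game is the unique best response. Every solution of (3) is thus a saddle point of $U$ with unique best responses. Interchangeability shows that there is at most one. ∎

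## Appendix G. Proof of Theorem 3

**The instance.** Fix $\delta=e^{-18}$ and $\eta=\delta^3$. Let $T\ge10/\eta$ be an absolute constant, to be chosen below. Put $N=n-1\ge3$. Both budgets equal one, and there is no abstention. Region 1 has
$$
v_1=\tfrac14,\qquad\alpha_1=1,\qquad\beta_1=\delta .
$$
Each of the other $N$ regions has
$$
v_i=\frac3{4N},\qquad\alpha_i=\frac1N\Big(\frac{2T-\eta}3-1\Big),\qquad\beta_i=\frac1N\Big(\frac{T+\eta}3-1\Big).
$$
The instance is $L_0$-balanced with $L_0=T$.

Let $\bar S$ be the average of $S_i^A$ over the small regions. Up to a null event, $A$ loses exactly when $S_1^A<2-3\bar S$. If both candidates spread their remaining budgets evenly over the small regions, then
$$
2-3\,\mathbb E\bar S=s(x_1,y_1):=\frac{x_1-2y_1+\eta}{T-x_1-y_1}.
$$
The expected share of $A$ in a region is concave in her effort and convex in her opponent's. By Jensen's inequality, even spreading by $A$ guarantees $2-3\,\mathbb E\bar S\le s$. Likewise, even spreading by $B$ guarantees $2-3\,\mathbb E\bar S\ge s$. For every pair of strategies and every $k$, Hoeffding's inequality gives
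$$
\mathbb P\Big(3\,|\bar S-\mathbb E\bar S|>\frac\eta{2T}\Big)\le\varepsilon_N:=2\exp\Big(-\frac{N\eta^2}{18T^2}\Big).
$$

**Deviations.** Let $F(s;p,q)$ be the distribution function of $\mathrm{Beta}(kp,kq)$. It is nondecreasing in $s$ and $q$, and nonincreasing in $p$. Define
$$
F_0=F\Big(\frac{1+2\eta}T;2,\delta+\eta\Big),\quad
F_1=F\Big(\frac\eta{2T};2-\delta,\delta\Big),\quad
F_2=F\Big(\frac{1-3\delta}T;2,2\delta\Big).
$$
In each reply below, the deviating candidate spreads her remaining budget evenly.

- If $y_1\ge\eta$, let $A$ choose $x_1=0$. Then $s\le-\eta/T$, so she loses with probability at most $\varepsilon_N$.
- If $y_1<\eta$, let $A$ choose $x_1=1$. Then $s+\eta/(2T)\le(1+2\eta)/T$, so she loses with probability at most $F_0+\varepsilon_N$.
- If $x_1\le1-\delta$, let $B$ choose $y_1=0$. Then $s\ge\eta/T$, so $A$ loses with probability at least $F_1-\varepsilon_N$.
- If $x_1>1-\delta$, let $B$ choose $y_1=\delta$. Then $s\ge(1-3\delta+\eta)/T$, so $A$ loses with probability at least $F_2-\varepsilon_N$.

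A pure equilibrium therefore requires
$$
\min(F_1,F_2)-F_0\le2\varepsilon_N. \tag{14}
$$

**A gap for every $k$.** Let $0<s\le2/T$ and $0<q\le1$. On $0\le u\le s$, the factor $(1-u)^{kq-1}$ in the beta density lies between $(1-s)^k$ and $(1-s)^{-1}$. Hence, with an absolute implied constant,
$$
\log F(s;p,q)=kp\log s+E(p,q)+O\Big(\frac{k+1}T\Big),\qquad
E(p,q)=\log\frac{\Gamma(kp+kq)}{\Gamma(kp+1)\,\Gamma(kq)}.
$$
The digamma function $\psi$ satisfies $\psi(u+1)=\psi(u)+1/u$ and $1/u+1/(2u^2)\le\psi'(u)\le1/u+1/u^2$. Integrating these bounds gives
$$
k\log\Big(1+\frac pq\Big)+\frac12\Big(\frac1q-\frac1{p+q}\Big)\le\frac{\partial E}{\partial q}\le\frac{kp+1}q,\qquad
\frac{\partial E}{\partial p}\le\frac{kq}p-\frac1{p+q}. \tag{15}
$$

The interval $[\delta+\eta,2\delta]$ has length at least $\delta/2$. On it, $\partial_qE(2,q)\ge18k+1/(8\delta)$. Also $2\log\frac{1-3\delta}{1+2\eta}\ge-8\delta$. Therefore
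$$
\log\frac{F_2}{F_0}\ge k\delta+\frac1{16}-O\Big(\frac{k+1}T\Big).
$$

Next, (15) gives
$$
E(2-\delta,\delta)-E(2,\delta)\ge\delta\big(\tfrac13-k\delta\big),\qquad
E(2,\delta+\eta)-E(2,\delta)\le\delta^2(2k+1).
$$
So, with a constant $C_\delta$ independent of $T$ and $k$,
$$
\log\frac{F_1}{F_0}\ge k(\delta\log T-C_\delta)+\frac\delta3-\delta^2-O\Big(\frac{k+1}T\Big).
$$
We can thus fix $T$ so large that both logarithms are at least $\delta/4$ for every $k>0$.

Finally, $u\mapsto\log\Gamma(1+u)$ is convex and vanishes at zero, so it is superadditive on $[0,\infty)$. This gives $E(p,q)\ge\log\frac q{p+q}$. Consequently there is an absolute constant $C_3$ such that
$$
\min(F_1,F_2)-F_0\ge\frac\delta4F_0\ge e^{-C_3(k+1)}\qquad\text{for all }k>0 .
$$

Put $\kappa_0=\eta^2/(48T^2C_3)$. If $kv_{\min}=3k/(4N)\le\kappa_0$, then $C_3k\le N\eta^2/(36T^2)$. For $N$ above an absolute constant, it follows that $e^{-C_3(k+1)}>2\varepsilon_N$. This contradicts (14), so no pure equilibrium exists.

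For any given $k>0$, the condition $kv_{\min}\le\kappa_0$ holds for all large $n$, which proves the last assertion. ∎
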